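\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\calA{\mathcal{A}}
\def\calK{\mathcal{K}}
\def\bX{\mathbf{X}}
\def\lmin{\lambda_{-}}
\def\lmax{\lambda_{+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Projected Gradient Descent on Arbitrary Sets at Any Condition Number, with Applications to Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider high-dimensional regression over a non-convex set $\Theta$ with an ill-conditioned design. Existing global guarantees for projected gradient descent in this setting enlarge the sparsity or rank and then appeal to a contraction property of the projection. We show that no such property is needed. For \emph{every} closed set $\Theta$, a damped iteration that projects only onto $\Theta$ converges linearly, from any starting point, to the accuracy given by the localized Gaussian width $w$ of $\Theta$. For a design with condition number $\kappa$ it needs $O(\kappa w^2)$ samples. The dependence of both the sample size and the error on $\kappa$ is optimal among all algorithms that access the set through subexponentially many projections. We also construct, for every closed set, an over-parameterized projection whose contraction constant equals the best one possible for sparse vectors. Finally, we prove that the usual contractive projection property is false for the CP rank of third order tensors, and that ordinary projected gradient descent can need a polynomially larger rank for tensors than for matrices.
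\end{abstract}

\section{Introduction}

Many high-dimensional regression models place the coefficient in a non-convex set. Low-rank tensor regression is a leading example; see, e.g., \cite{ZLZ}. A natural way to fit such a model is projected gradient descent (PGD), which alternates gradient steps with Euclidean projections. The projection ignores the design. This raises a basic question: when does the ability to project onto a set suffice for regression over that set?

It is known to suffice for very general sets if the design is close to an isometry on the set. See, e.g., \cite{Blu}, \cite{ORS} and \cite{SH}. For ill-conditioned designs the general theory is local \citep{BH}, and the global theory uses special structure. \cite{JTK} showed that for sparse vectors and low-rank matrices it is enough to enlarge the sparsity or rank by a factor of order $\kappa^2$, where $\kappa$ is the condition number. \cite{LB} reduced the factor to $2\kappa-1$ by shrinking the retained entries, and proved this optimal among thresholding operators; see also \cite{AS}. \cite{CRY} turned the argument of \cite{JTK} into a framework for superadditive families of cones with a \emph{contractive projection property}. They stated bounds in terms of the Gaussian width of the enlarged cone, and checked the property for ranks of slices and for Tucker ranks, but not for the CP rank.

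We answer the question for all closed sets. The algorithm takes a long gradient step inside the projection and a short averaging step outside it. If $w$ is the Gaussian width of the directions from the true coefficient to the other points of $\Theta$, then $n\gtrsim\kappa w^2$ samples suffice (Theorem~\ref{ThmGLM}). No enlarged set enters the algorithm or the bound. Conversely, no method that accesses the set through a subexponential number of projections can improve the sample size or the error by more than a constant factor in general, even if it may over-parameterize (Theorem~\ref{ThmLower}). Together these results determine the statistical price of ill-conditioning for projection methods.

Our second contribution concerns the contraction property itself. The optimal constant of \cite{LB} is attained for every closed set (Theorem~\ref{ThmExchange}), so that rank $\lceil2\kappa\rceil r$ suffices for every subadditive notion of rank. The ordinary projection does not behave this way. For the CP rank it is not contractive with any constant, and ordinary PGD with rank $\kappa^{2+c}$ can fail to find a rank-one tensor (Theorem~\ref{ThmCP}).

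Several ingredients have precedents. Averaging with a projected point was used by \cite{Gup} to stabilize PGD. Averaging with a low-rank point that only has to beat the solution in a quadratic model is the idea of \cite{AHHL} and \cite{GK}, who treat convex problems. Our iterates leave $\Theta$ and have unbounded rank, so restricted strong convexity in its usual form does not apply to them. We control them by adding a variance term to the objective in the analysis, a device taken from $Q$-aggregation \citep{DRZ}. For sparse regression, a computational price of ill-conditioning was established under complexity assumptions by \cite{ZWJ} and \cite{KKMR}. Like the latter, we use a negatively spiked covariance. The result on CP rank is proved by a quantitative analysis of the Koszul flattenings of \cite{LO}.

Our upper bounds are reductions from regression to projection. They give polynomial-time algorithms when the projection is tractable, but exact CP and Tucker projections are NP-hard \citep{HL}. We do not improve the polynomial-time sample sizes known for Tucker ranks under isotropic designs \citep{HWZ,LZ}.

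Section~\ref{SecMethod} describes the model and the algorithm. The general results are in Section~\ref{SecMain}, the tensor examples in Section~\ref{SecExamples}, and all proofs in Section~\ref{SecProofs}.

\section{Methodology}\label{SecMethod}

We identify $\RR^{d_1\times\cdots\times d_N}$ with $\RR^D$, and write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_{\rm op}$ for the operator norm. The data are $n$ independent copies $(X_i,y_i)$ of a pair $(X,y)$ with
\begin{equation}\label{EqDesign}
X\sim\mathcal N(0,\Sigma),\qquad \lmin I\preceq\Sigma\preceq\lmax I,\qquad \kappa=\lmax/\lmin .
\end{equation}
The matrix $\Sigma$ is unknown. Our $\kappa$ is the square of the one in \cite{CRY}. The law of $y$ given $X$ depends only on $\ip XT$, and
\begin{equation}\label{EqModel}
\EE[y\mid X]=a'(\ip XT)
\end{equation}
for a convex $a\in C^2(\RR)$. This includes linear, logistic and Poisson regression. The loss is
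\begin{equation}\label{EqLoss}
f(A)=\frac1n\sum_{i=1}^n\big[a(\ip{X_i}A)-y_i\ip{X_i}A\big].
\end{equation}
For a differentiable $f$ we put $D_f(B,A)=f(B)-f(A)-\ip{\nabla f(A)}{B-A}$.

\subsection{Background on tensor algebra}

The CP rank of a tensor is the least number of outer products $u_1\otimes\cdots\otimes u_N$ that sum to it. Its Tucker ranks are the ranks of its $N$ single-mode matricizations. A third order tensor can be viewed as a list of matrices, its slices. Applying a linear map in any one mode does not increase the CP rank.

\subsection{Low-dimensional structural assumptions}

We assume only that $T$ belongs to a closed set $\Theta\subset\RR^D$ with at least two points. Define
$$
\calA=\Big\{\pm\frac{Y-T}{\|Y-T\|}:Y\in\Theta\setminus\{T\}\Big\},\qquad
w=1+\EE\sup_{A\in\calA}\ip GA,\qquad G\sim\mathcal N(0,I_D).
$$
We call $w$ the localized Gaussian width of $\Theta$ at $T$. We write $P_\Theta(Z)$ for any point of $\Theta$ nearest to $Z$.

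\subsection{Damped projected gradient descent iteration}

\begin{algorithm}[H]
\caption{Damped PGD}\label{Alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $A_0\in\Theta$, step size $\eta$, damping $\alpha\in(0,1]$, number of iterations $K$
\For{$k=0,\ldots,K-1$}
\State $V_k=P_\Theta\big(A_k-\eta\nabla f(A_k)\big)$
\State $A_{k+1}=(1-\alpha)A_k+\alpha V_k$
\EndFor
\State \textbf{Output:} $A_K$
\end{algorithmic}
\end{algorithm}

Ordinary PGD takes $\alpha=1$ and chooses $\eta$ as the inverse of the largest curvature. We choose $\eta$ as the inverse of the \emph{smallest} curvature, and $\alpha$ of order $1/\kappa$. If an estimate in $\Theta$ is wanted, one can report $P_\Theta(A_K)$, whose error is at most twice that of $A_K$.

\section{Main Results}\label{SecMain}

\subsection{Properties for $\Theta$ and its projection}

Let $\{\Theta(t)\}$ be increasing symmetric cones with $\Theta(t)+\Theta(t')\subset\Theta(t+t')$. \cite{CRY} say that maps $Q_t$ into $\Theta(t)$ have the contractive projection property ${\rm CPP}(\delta)$ if, whenever $t_1<t_2<t_0$, $Y\in\Theta(t_1)$ and $Z\in\Theta(t_0)$,
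\begin{equation}\label{EqCPP}
\|Q_{t_2}(Z)-Z\|\le\delta\Big(\frac{t_0-t_2}{t_0-t_1}\Big)^{1/2}\|Y-Z\|.
\end{equation}

For inexact projections this property does not by itself imply convergence, contrary to Theorem 3.1 of their 2016 preprint. For sparse vectors, let $Q_t$ be hard thresholding, except that $Q_t(Z)=0$ if $Z$ has at least $2t$ nonzero entries and its $t$ largest carry at most half of $\|Z\|^2$. These maps obey ${\rm CPP}(2)$. Yet for an isotropic Gaussian design with $D$ large, PGD started at zero stays at zero with high probability. We do not use their convergence theorems.

A different kind of contraction is available for every set. Let $\Theta^{[m]}$ be the set of averages of $m$ points of $\Theta$, with repetitions allowed. If $\Theta=\Theta(r)$ then $\Theta^{[m]}\subset\Theta(mr)$.

\begin{theorem}\label{ThmExchange}
Let $\Theta$ be any nonempty closed set and let $m\ge1$.
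\begin{enumerate}
\item[(a)] For every $Z$ there is $A\in\Theta^{[m]}$ such that
$$
\ip{Z-A}{Y-A}\le\frac1{m+1}\|Y-A\|^2\qquad\text{for all }Y\in\Theta .
$$
The constant $1/(m+1)$ cannot be decreased.
\item[(b)] Suppose that $\frac\mu2\|B-A\|^2\le D_f(B,A)\le\frac L2\|B-A\|^2$ for all $A,B\in\Theta^{[m]}$, where $0<\mu\le L$, and that $m>2L/\mu-1$. There is an iteration in $\Theta^{[m]}$, using one gradient and $m$ projections onto $\Theta$ per step, such that for all $A_0,Y\in\Theta$,
$$
\min_{j\le k}f(A_j)\le f(Y)+\Big(1-\frac{m+1-2L/\mu}{m^2}\Big)^k\big(f(A_0)-f(Y)\big)_+ .
$$
\end{enumerate}
\end{theorem}

The constant in (a) is what \cite{LB} call relative concavity. It equals their optimal value for comparing $mr$-sparse with $r$-sparse vectors.

\subsection{Restricted strong convexity}

Each iterate of Algorithm~\ref{Alg} is the mean of a distribution on $\Theta$. Our curvature condition allows an error proportional to the spread of this distribution around $T$.

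\paragraph{Definition 1.} Let $0<\mu\le L$. We say that $f$ is \emph{$(\mu,L)$-regular at $T\in\Theta$} if the following holds for every finitely supported probability $\pi$ on $\Theta$, with $A=\EE_\pi Y$ and $d=\EE_\pi\|Y-T\|^2$, every $V\in\Theta$ and every $\alpha\in[0,1]$:
\begin{align}
\min\{D_f(A,T),D_f(T,A)\}&\ge\frac\mu2\|A-T\|^2-\frac\mu{32}\,d,\label{C1}\\
D_f\big(A+\alpha(V-A),A\big)&\le\frac{L\alpha^2}2\big(\|V-A\|^2+d\big).\label{C2}
\end{align}

\begin{theorem}\label{ThmGeneral}
Let $\Theta$ be any closed set and let $f$ be $(\mu,L)$-regular at $T\in\Theta$. Put $Q=\sup_{A\in\calA}\ip{\nabla f(T)}A$. Algorithm~\ref{Alg} with $\eta=1/\mu$, $\alpha\le\mu/(16L)$ and any $A_0\in\Theta$ satisfies, for all $k$,
$$
\|A_k-T\|^2\le\frac{8L}\mu\Big(1-\frac\alpha2\Big)^k\|A_0-T\|^2+\frac{48Q^2}{\mu^2}.
$$
The conclusion still holds if each $V_k$ is merely a point of $\Theta$ that is at least as close to $A_k-\eta\nabla f(A_k)$ as $T$ is.
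\end{theorem}

Note that $L$ affects the speed of convergence but not the final error.

\subsection{Generalized linear models}

Let $B=\sup_{Y\in\Theta}\|\Sigma^{1/2}Y\|\in(0,\infty]$ and $b=\inf_{|\theta|\le7B}a''(\theta)$. In the linear model $b=1$ for every $\Theta$. In logistic and Poisson regression $b>0$ for bounded $\Theta$. Write $\xi=y-a'(\ip XT)$, and $g=\ip{\Sigma^{-1/2}X}{e}$ for a unit vector $e$ parallel to $\Sigma^{1/2}T$. The noise level is $\sigma^2=\max\{\EE\xi^2,\EE\xi^2g^2\}$. For independent additive noise this is the noise variance.

\begin{theorem}\label{ThmGLM}
There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $\Theta$ be any closed set containing $T$. Assume \eqref{EqDesign}, \eqref{EqModel}, $b>0$ and
$$
n\ge c_1\kappa w^2 .
$$
Set $\mu=b\lmin/16$. If $a''\le\bar b$ on $\RR$, set $L=24\bar b\lmax$. Otherwise let $L\ge\mu$ be a Lipschitz constant of $\nabla f$ on the convex hull of $\Theta$. Apply Algorithm~\ref{Alg} to \eqref{EqLoss} with $\eta=1/\mu$ and $\alpha=\mu/(16L)$. With probability at least $1-2e^{-c_2n}$, for all $A_0\in\Theta$ and all $k$,
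$$
\|A_k-T\|^2\le\frac{8L}\mu\,e^{-k\mu/(32L)}\|A_0-T\|^2+\mathcal E,
\qquad\text{where }\mathcal E\ge0,\quad\EE\mathcal E\le\frac{c_3\,\kappa\,\sigma^2w^2}{b^2\lmin n}.
$$
\end{theorem}

\subsection{Gaussian model and a matching lower bound}

Consider $y=\ip XT+\xi$ with independent $\xi\sim\mathcal N(0,\sigma^2)$, and normalize $\kappa^{-1}I\preceq\Sigma\preceq I$. After $O(\kappa\log(\kappa/\epsilon))$ projections, Theorem~\ref{ThmGLM} gives, with probability at least $0.9$,
\begin{equation}\label{EqRate}
\|A_k-T\|^2\lesssim\frac{\kappa^2\sigma^2w^2}n+\epsilon\|A_0-T\|^2\qquad\text{provided }n\gtrsim\kappa w^2 .
\end{equation}
The bound stated by \cite{CRY} has the same form, but with the width of a cone whose index is of order $\kappa^2$ times larger. Both parts of \eqref{EqRate} are optimal.

\begin{theorem}\label{ThmLower}
There is an absolute constant $c>0$ such that the following holds for all large integers $s$. There is a collection of closed symmetric cones $\Theta_u$, each with $w^2\le12s$ at every point, with this property. Let $\kappa\ge1$, $\sigma,\rho>0$ and $n\le e^{s/4}$ satisfy
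\begin{equation}\label{EqHard}
n\rho^2\le c\,\kappa s\,(\kappa\sigma^2+\rho^2).
\end{equation}
Consider any randomized algorithm that knows the collection and these parameters, but not $u$. It sees the data and makes at most $e^{s/400}$ adaptive queries. Each query returns the projection of a chosen point onto a $t$-fold sum $\Theta_u+\cdots+\Theta_u$, for a chosen $t\le e^{s/4}$.

Then there are $u$, a covariance $\kappa^{-1}I\preceq\Sigma\preceq I$, and $T\in\Theta_u$ with $\|T\|^2\le2\rho^2$, for which the output satisfies $\|\widehat T-T\|\ge\rho/2$ with probability at least $0.9$.
\end{theorem}

If $n\le c\kappa s$, then \eqref{EqHard} holds at every signal-to-noise ratio. For all $n$ in the stated range, it holds with $\rho^2=c\kappa^2\sigma^2s/n$. The theorem uses no complexity assumption and does not limit the computation between queries. It is a statement about the worst set, so a particular $\Theta$ may admit a better method.

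\section{Specific low tensor rank structure}\label{SecExamples}

To apply Theorem~\ref{ThmGLM}, only the width has to be checked. The following consequence of classical VC bounds covers the usual formats. Related covering bounds are given by \cite{ZK}.

\begin{lemma}\label{LemWidth}
If $\Theta$ is the closure of the image of $\RR^p$ under a polynomial map of degree $q\ge1$, then $w^2\lesssim p\log(2q)$, for every $T\in\RR^D$.
\end{lemma}

\subsection{Matrix slices and Tucker ranks}

Let $\Theta$ consist of the third order tensors with at most $s$ nonzero slices, each of rank at most $r$. The exact projection truncates every slice and keeps the $s$ largest results. A union bound over the supports gives $w^2\lesssim sr(d_1+d_2)+s\log d_3$. Thus \eqref{EqRate} holds in polynomial time at the true values of $r$ and $s$. \cite{CRY} enlarge both by a factor of order $\kappa^2$, which costs up to $\kappa^4$ in the squared error.

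For tensors of fixed order with all Tucker ranks at most $r$, Lemma~\ref{LemWidth} gives $w^2\lesssim r^N+r\sum_jd_j$. For a polynomial-time method, one can take the larger set on which only the $j$th matricization has rank at most $r$. Its projection is one singular value decomposition, and the best choice of $j$ gives $w^2\lesssim r\min_j(d_j+D/d_j)$.

\subsection{Low CP rank}

Let $\Theta_{\rm CP}(r)$ be the closure of the set of tensors of CP rank at most $r$. Here $w^2\lesssim r(\sum_jd_j)\log(2N)$. Hence Algorithm~\ref{Alg} converges globally with $O(\kappa r\log(2N)\sum_jd_j)$ samples, with no condition on the factors of $T$. The contraction argument, however, is not available.

\begin{theorem}\label{ThmCP}
There is $c>0$ such that for infinitely many $R$ there are orthogonal third order tensors $Z\in\Theta_{\rm CP}(R)$ and $U\in\Theta_{\rm CP}(1)$, both of norm one, with
\begin{equation}\label{EqRigid}
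A\in\Theta_{\rm CP}(R),\quad\|A-Z\|<R^{-1/2+c}\quad\Longrightarrow\quad\ip AU\le R^{-1/2}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] The distance from $Z$ to $\Theta_{\rm CP}(R-1)$ is at least $\frac12R^{-1/2+c}$. No exact or approximate projections for the CP rank obey ${\rm CPP}(\delta)$ with $\delta$ independent of the dimensions.
\item[(b)] There is a strongly convex quadratic $f$ with minimizer $U$, largest curvature $L$ and condition number $\kappa$, such that $R\ge\kappa^{2+c}$ and the following holds. Ordinary PGD with exact projections onto $\Theta_{\rm CP}(R)$, any step size $\eta\le1/L$ and $A_0=Z$ has $\|A_k-U\|\ge1/2$ for all $k$.
\end{enumerate}
\end{theorem}

For matrices, (b) is impossible once $R>\kappa^2$ \citep{LB}. The proof gives only $c=10^{-8}$, and we do not know the true exponent.

\section{Proofs}\label{SecProofs}

We use standard facts about Gaussian and empirical processes as found in \cite{Ver}.

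\subsection{Proof of general results}

\subsubsection{Proof of Theorem \ref{ThmExchange}}

For $Y_1,\ldots,Y_m\in\Theta$ let $A$ be their mean and $v=\frac1m\sum_i\|Y_i-A\|^2$. Fix $0<\nu\le L$ and let $F=f(A)+\nu v/2$. Replacing $Y_i$ by $Y$ moves $A$ by $(Y-Y_i)/m$ and changes $v$ by
$$
\frac{\|Y-A\|^2-\|Y_i-A\|^2}m-\frac{\|Y-Y_i\|^2}{m^2}.
$$
By the upper bound on $D_f$, the change in $F$ is therefore at most
$$
q_i(Y)=\frac{\ip{\nabla f(A)}{Y-Y_i}}m+\frac{L-\nu}{2m^2}\|Y-Y_i\|^2+\frac\nu{2m}\big(\|Y-A\|^2-\|Y_i-A\|^2\big).
$$
Since $\frac1m\sum_i\|Y-Y_i\|^2=\|Y-A\|^2+v$,
\begin{equation}\label{EqSum}
\sum_{i=1}^mq_i(Y)=\ip{\nabla f(A)}{Y-A}+\frac{L-\nu}{2m}\big(\|Y-A\|^2+v\big)+\frac\nu2\big(\|Y-A\|^2-v\big).
\end{equation}

(a) Take $f(A)=\frac12\|A-Z\|^2$, $L=1$ and $\nu=1/(m+1)$. Then $F$ is coercive, so it has a minimizer over $m$-tuples in $\Theta$. At the minimizer every $q_i(Y)$ is nonnegative. The terms in $v$ cancel in \eqref{EqSum}, and what remains is the claim.

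For sharpness, let $\Theta$ be the $m+1$ unit vertices of a regular simplex centered at $Z=0$. Any $A\in\Theta^{[m]}$ omits some vertex $Y$. Then $\ip AY=-1/m$ and $\|A\|\ge1/m$, so
$$
\frac{\ip{-A}{Y-A}}{\|Y-A\|^2}=\frac{\|A\|^2+1/m}{\|A\|^2+1+2/m}\ge\frac1{m+1}.
$$

(b) Take $\nu=\mu/2$ and start with all $Y_i=A_0$. At each step, make the replacement that minimizes $q_i(Y)$ over $i$ and $Y\in\Theta$. The Hessian of $q_i$ is a positive multiple of the identity, so this takes $m$ projections onto $\Theta$. Put $\vartheta=(m+1-2L/\mu)/m\in(0,1)$, so that $(L-\nu)/m=(1-\vartheta)\nu$. By \eqref{EqSum} and the lower bound on $D_f$,
$$
\sum_iq_i(Y)\le f(Y)-f(A)-\vartheta\nu v/2 .
$$
As long as $f(A)\ge f(Y)$, the right side is at most $-\vartheta(F-f(Y))$. Hence $F-f(Y)$ contracts by the factor $1-\vartheta/m$ at each step, until some iterate has $f(A_j)<f(Y)$. Since $f(A)\le F$, with equality at the start, the bound follows. \qed

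\subsubsection{Proof of Theorem \ref{ThmGeneral}}

Let $\pi_0=\delta_{A_0}$ and $\pi_{k+1}=(1-\alpha)\pi_k+\alpha\delta_{V_k}$. Then $\pi_k$ has mean $A_k$. Put $v_k=\EE_{\pi_k}\|Y-A_k\|^2$ and $d_k=\EE_{\pi_k}\|Y-T\|^2$. We have
$$
d_k=\|A_k-T\|^2+v_k,\qquad v_{k+1}=(1-\alpha)v_k+\alpha(1-\alpha)\|V_k-A_k\|^2 .
$$
The potential is $e_k=f(A_k)-f(T)+\mu v_k/4$.

Since $V_k$ is at least as close to $A_k-\nabla f(A_k)/\mu$ as $T$ is,
\begin{align*}
\ip{\nabla f(A_k)}{V_k-A_k}+\frac\mu2\|V_k-A_k\|^2&\le\ip{\nabla f(A_k)}{T-A_k}+\frac\mu2\|T-A_k\|^2\\
&\le f(T)-f(A_k)+\frac{\mu d_k}{32},
\end{align*}
where the second line uses \eqref{C1}. By \eqref{C2} and $L\alpha\le\mu/16$,
\begin{align}
e_{k+1}&\le e_k-\frac{\alpha\mu v_k}4+\alpha\Big[\ip{\nabla f(A_k)}{V_k-A_k}+\Big(\frac\mu{32}+\frac\mu4\Big)\|V_k-A_k\|^2\Big]+\frac{\alpha\mu d_k}{32}\notag\\
&\le(1-\alpha)e_k+\frac{\alpha\mu d_k}{16}.\label{EqDescent}
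\end{align}

Next we bound $d_k$ by the potential. We have $|\ip{\nabla f(T)}{A_k-T}|\le Q\,\EE_{\pi_k}\|Y-T\|\le Q\sqrt{d_k}$. With \eqref{C1} this gives
\begin{equation}\label{EqCoercive}
e_k\ge\frac{7\mu}{32}d_k-Q\sqrt{d_k}\ge\frac\mu8d_k-\frac{3Q^2}\mu .
\end{equation}
Substituting into \eqref{EqDescent} yields
$$
e_{k+1}-3Q^2/\mu\le(1-\alpha/2)\,(e_k-3Q^2/\mu).
$$
Finally, apply \eqref{C2} with $\pi=\delta_T$, $V=A_0$ and $\alpha=1$. It gives
$$
e_0\le Q\|A_0-T\|+\tfrac L2\|A_0-T\|^2\le3Q^2/\mu+L\|A_0-T\|^2.
$$
The theorem follows from \eqref{EqCoercive} and $\|A_k-T\|^2\le d_k$. \qed

\subsubsection{Proof of Theorem \ref{ThmGLM}}

We verify Definition 1 and bound $Q$. By the Sudakov--Fernique inequality, the set $\Sigma^{1/2}\calA$ has Gaussian width at most $\sqrt{\lmax}\,(w-1)$. The same holds for its convex hull.

\emph{Condition \eqref{C1}.} Let $\psi(z)=\min\{z^2,(2-|z|)_+\}$. This function is $2$-Lipschitz, takes values in $[0,1]$ and vanishes at $0$. Let
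$$
\mathcal H=\big\{H\in4\lmin^{-1/2}{\rm conv}(\calA):\|\Sigma^{1/2}H\|=1\big\},\qquad
\phi_H(X)=\mathbf 1\{|\ip XT|\le3B\}\,\psi(\ip XH).
$$
For $H\in\mathcal H$ and a standard normal $g$,
$$
\EE\phi_H\ge\tfrac14\mathbb P\big(\tfrac12\le|g|\le\tfrac74\big)-\mathbb P(|g|>3)\ge\tfrac18 .
$$
Symmetrization and contraction give
$$
\EE\sup_{H\in\mathcal H}\Big|\frac1n\sum_i\phi_H(X_i)-\EE\phi_H\Big|\le32w\sqrt{\kappa/n}\le\frac1{32}
$$
if $c_1$ is large enough. By the bounded differences inequality, $\frac1n\sum_i\phi_H(X_i)\ge1/16$ for all $H\in\mathcal H$, with probability at least $1-e^{-n/512}$.

Now fix $\pi$ and let $\Delta=A-T$, which lies in $\sqrt d\,{\rm conv}(\calA)$. If $\|\Delta\|^2\le d/16$, then \eqref{C1} holds because $f$ is convex. Otherwise put $\delta=\|\Sigma^{1/2}\Delta\|\le2B$, and note that $\Delta/\delta\in\mathcal H$. Whenever $\phi_{\Delta/\delta}(X_i)\ne0$, the interval between $\ip{X_i}T$ and $\ip{X_i}A$ lies in $[-7B,7B]$. Hence both divergences in \eqref{C1} are at least
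$$
\frac{b\delta^2}{2n}\sum_i\phi_{\Delta/\delta}(X_i)\ge\frac{b\delta^2}{32}\ge\frac\mu2\|\Delta\|^2 .
$$

\emph{Condition \eqref{C2}.} This is immediate when $L$ is a Lipschitz constant of $\nabla f$. Suppose instead that $a''\le\bar b$, and write $\|H\|_n^2=\frac1n\sum_i\ip{X_i}H^2$. By Chevet's inequality and Gaussian concentration, $\sup_{H\in\calA}\|H\|_n\le2\sqrt{\lmax}$ with probability at least $1-e^{-n/8}$. On this event,
$$
\|V-A\|_n^2\le2\|V-T\|_n^2+2\EE_\pi\|Y-T\|_n^2\le8\lmax\big(\|V-T\|^2+d\big)\le24\lmax\big(\|V-A\|^2+d\big).
$$
Since $D_f(A+H,A)\le\bar b\|H\|_n^2/2$, condition \eqref{C2} follows.

\emph{The noise.} Write $\Sigma^{-1/2}X_i=g_ie+G_i$. The vector $G_i$ is standard Gaussian on $e^\perp$ and is independent of $(g_i,\xi_i)$. Then
$$
nQ\le\sqrt{\lmax}\,\Big|\sum_i\xi_ig_i\Big|+\sup_{A\in\calA}\Big\langle\sum_i\xi_iG_i,\Sigma^{1/2}A\Big\rangle .
$$
The first term has second moment at most $\lmax n\sigma^2$, because $\EE\xi g=0$. Given $(\xi_i)$, the second has second moment at most $\lmax((w-1)^2+1)\sum_i\xi_i^2$, by the Gaussian Poincar\'e inequality. Thus $\EE Q^2\le4\lmax\sigma^2w^2/n$. Apply Theorem~\ref{ThmGeneral} and take $\mathcal E=48Q^2/\mu^2$. \qed

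\subsubsection{Proof of Theorem \ref{ThmLower}}

Here $o(1)$ refers to $s\to\infty$, uniformly in the other parameters.

\emph{The cones.} Let $J=\lfloor e^s/s\rfloor$ and $D=Js$. Split the coordinates into $J$ blocks of size $s$. Let $\Theta_u$ be the union of the $J$ block subspaces and the line $\RR u$. Differences of its points lie in a union of at most $(J+1)^2$ subspaces of dimension at most $2s$. Hence $w\le1+\sqrt{2s}+2\sqrt s\le\sqrt{12s}$.

\emph{The prior.} Put $\beta=(\kappa-1)/2$. Draw $u$ with density proportional to
$$
e^{-D\|u\|^2/2}(1+\beta\|u\|^2)^{-n/2},
$$
and set $\Sigma=(I+\beta uu^\top)^{-1}$ and $T=\rho u$. Call $u$ \emph{good} if $1/2\le\|u\|^2\le2$ and each of its blocks has squared norm at most $8/J$. For good $u$, the pair $(\Sigma,T)$ meets the requirements of the theorem.

Under $\mathcal N(0,I/D)$, chi-squared tail bounds show that $u$ is good with probability $1-o(1)$. Relative to this law, the prior has density proportional to $h(u)=\{(1+\beta)/(1+\beta\|u\|^2)\}^{n/2}$. We have $h\ge1$ on the unit ball and $h\le\max\{1,\|u\|^{-n}\}$. So under the Gaussian law,
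$$
\EE h\ge\tfrac12,\qquad \EE h^2\le1+\prod_{j=1}^n\frac D{D-2j}\le3 .
$$
By Cauchy--Schwarz, $u$ is good with prior probability $1-o(1)$.

\emph{The posterior.} Let $\bX$ be the design matrix and $\mathbf y$ the response vector. The determinant in the density of $\bX$ cancels the second factor of the prior. With $\zeta=\beta+\rho^2/\sigma^2$, the posterior of $u$ is therefore Gaussian, with covariance $(DI+\zeta\bX^\top\bX)^{-1}\preceq I/D$ and mean
$$
\bar u=\rho\sigma^{-2}(DI+\zeta\bX^\top\bX)^{-1}\bX^\top\mathbf y .
$$
Since $\Sigma\preceq I$ is the identity on $u^\perp$, all $n$ singular values of $\bX$ lie in $[\sqrt D/2,2\sqrt D]$ with probability $1-o(1)$. For good $u$ we have $\EE[y_i^2\mid u]\le2\sigma^2(1+\zeta)/(1+\beta)$. By Markov's inequality, with probability at least $0.95-o(1)$,
$$
\|\bar u\|^2\le\frac{4\rho^2\|\mathbf y\|^2}{\sigma^4(1+\zeta)^2D}\le\frac{160\,n\rho^2}{\sigma^2(1+\beta)(1+\zeta)D}\le\frac{640\,n\rho^2}{\kappa(\kappa\sigma^2+\rho^2)D}\le\frac1{100J},
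$$
where we take $c=1/64000$. Condition on data for which $\|\bar u\|^2\le1/(100J)$, and on the algorithm's random seed. Any vector $r$ determined by these satisfies
\begin{equation}\label{EqSmall}
\ip ru^2\le\|r\|^2/(25J)
\end{equation}
with posterior probability at least $1-2e^{-s/200}$.

\emph{The queries.} Consider a dummy oracle that answers $(z,t)$ by keeping the $t$ largest blocks of $z$, with a fixed rule for ties. Let $S_0$ be the set of the $t-1$ largest blocks, let $r=z_{S_0^c}$, and let $\tau$ be the norm of the next block. The dummy answer is at squared distance $\|r\|^2-\tau^2$ from $z$, and $\|r\|^2\le J\tau^2$. We claim that it is the true projection if $u$ is good and $r$ satisfies \eqref{EqSmall}. This is clear when $\tau=0$, so let $\tau>0$.

A competing subspace is spanned by $u$ and a set $S$ of $t-1$ blocks. Its squared distance from $z$ is
$$
\|r\|^2+\gamma-\frac{\ip{z_{S^c}}u^2}{\|u_{S^c}\|^2},\qquad \gamma=\|z_{S_0\setminus S}\|^2-\|z_{S\setminus S_0}\|^2\ge0 .
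$$
On the symmetric difference of $S$ and $S_0$, the squared norms of $z$ and $u$ are at most $\gamma+2t\tau^2$ and $16t/J$. Also $\|u_{S^c}\|^2\ge1/4$. As $t^2/J=o(1)$,
$$
\frac{\ip{z_{S^c}}u^2}{\|u_{S^c}\|^2}\le\frac{8\tau^2}{25}+\frac{128t}J(\gamma+2t\tau^2)<\tau^2+\gamma,
$$
which proves the claim.

Run the algorithm with the dummy oracle. Its queries and its output $\widehat T$ then depend only on the data and the seed. Apply \eqref{EqSmall} to the vector $r$ of each query and to $\widehat T$, and take a union bound. With overall probability at least $0.95-o(1)$, the vector $u$ is good, the true run coincides with the dummy run, and
$$
\|\widehat T-\rho u\|^2\ge\rho^2\big(\|u\|^2-1/(25J)\big)\ge\rho^2/4 .
$$
Some good $u$ therefore has conditional probability at least $0.9$. \qed

\subsection{Proofs of results in Section \ref{SecExamples}}

\subsubsection{Proof of Lemma \ref{LemWidth}}

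Let $\varphi$ be the polynomial map. Consider the half-spaces $\{x:\ip x{\lambda(\varphi(\theta)-T)}>0\}$, for $\lambda\in\RR$ and $\theta\in\RR^p$. Membership is the sign of one polynomial of degree at most $q+1$ in $p+1$ parameters. Such a class has VC dimension at most $V\lesssim p\log(2q)$ \citep{GJ}.

Under the standard Gaussian measure, half-spaces with unit normals $A$ and $A'$ differ on a set of measure at least $\|A-A'\|/\pi$. In a class of VC dimension $V$, an $\epsilon$-separated family in $L^1$ has at most $e(V+1)(2e/\epsilon)^V$ members \citep{Hau}. So the $\epsilon$-covering number of $\calA$ is at most $(C/\epsilon)^V$ for $\epsilon\le1$. Dudley's integral gives $w\lesssim\sqrt V$. \qed

\subsubsection{Proof of Theorem \ref{ThmCP}}

The notation of this proof is local. Given a finite index set, let $\Lambda$ be the exterior algebra it generates, and put $\dim\Lambda=2\ell$. Let $\gamma_a$ be left multiplication by the generator $a$. Then
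$$
\gamma_a\gamma_b+\gamma_b\gamma_a=0,\qquad\gamma_a^\top\gamma_b+\gamma_b\gamma_a^\top=\delta_{ab}I .
$$
For $x\ne0$, the matrix $\sum_ax_a\gamma_a$ has rank $\ell$, and its nonzero singular values equal $\|x\|$. The Koszul flattening of a tensor with slices $B_a$ is $\calK(B)=\sum_a\gamma_a\otimes B_a$. If the tensor has CP rank at most $R$, then $\calK(B)$ has rank at most $\ell R$.

\begin{lemma}\label{LemCount}
Let $k\ge9$. Let $B_a$ be square matrices of size at most $2^k+1$ with $\|\sum_aB_aB_a^\top\|_{\rm op}\le v$ and $\|\sum_aB_a^\top B_a\|_{\rm op}\le v$. Then at most $\ell/100$ singular values of $\calK(B)$ exceed $\sqrt{8kv}$.
\end{lemma}

\begin{proof}
For independent signs $\epsilon_a$, the noncommutative Khintchine inequality \citep{Buc} states that
$$
\EE\,{\rm tr}\Big|\sum_a\epsilon_aC_a\Big|^{2q}\le(2q-1)!!\,\max\Big\{{\rm tr}\Big(\sum_aC_aC_a^\top\Big)^q,\ {\rm tr}\Big(\sum_aC_a^\top C_a\Big)^q\Big\}.
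$$
Changing the signs of the $\gamma_a$ is an orthogonal conjugation. Hence ${\rm tr}|\calK(B)|^{2q}\le4\ell2^k(2qv)^q$. At most $4\ell2^{k-q}$ singular values therefore exceed $\sqrt{4qv}$. Take $q=k+9$.
\end{proof}

\emph{The tensor.} Let $t$ be a large integer, and put
$$
k=10^6t,\qquad u=10^3t,\qquad R=2^k,\qquad M=e^{t/200},\qquad\beta=\binom{k/2}t .
$$
Index the basis of $\RR^R$ by the subsets $J\subset[k]$. For $S\subset[k]$, define $Y_Se_J=e_{J\cup S}$ if $J\cap S=\emptyset$, and $Y_Se_J=0$ otherwise. We use the commuting slices
$$
T_0=I,\qquad T_S=Y_S/\sqrt\beta\quad(|S|=t),\qquad T_*=0 .
$$
Each $Y_S$ is a Kronecker product of copies of $I_2$ and of $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. Replacing the latter by $\left(\begin{smallmatrix}0&\epsilon^2\\1&0\end{smallmatrix}\right)$ makes the slices simultaneously diagonalizable over $\RR$. Letting $\epsilon\to0$ shows that the tensor $(T_a)$ lies in $\Theta_{\rm CP}(R)$.

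The matrices $\sum_ST_S^\top T_S$ and $\sum_ST_ST_S^\top$ are diagonal, with entries $\binom{k-|J|}t/\beta$ and $\binom{|J|}t/\beta$. All these entries are at most $3^t$, and
\begin{equation}\label{EqFlat}
\text{they lie in }[1/M,M]\text{ whenever }\big||J|-k/2\big|\le2u .
\end{equation}
We also claim that, for unit vectors $p$ and $q$,
\begin{equation}\label{EqInj}
\sum_{|S|=t}\ip p{T_Sq}^2\le e^{-0.6t}.
\end{equation}
To see this, we first show that for $0<\lambda\le1/2$,
$$
\sum_{S\subset[k]}(4\lambda)^{|S|}\ip p{Y_Sq}^2\le(1-\lambda)^{-k}\|p\|^2\|q\|^2 .
$$
For $k=1$ and unit vectors, let $x$ be the absolute sine of their angle. The left side is at most $1-x^2+\lambda(1+x)^2\le(1-\lambda)^{-1}$. For general $k$, split $p=(p_0,p_1)$ and $q=(q_0,q_1)$ according to whether $k\in J$. By induction and the triangle inequality, the left side is at most
$$
(1-\lambda)^{1-k}\Big[\big(\|p_0\|\|q_0\|+\|p_1\|\|q_1\|\big)^2+4\lambda\|p_1\|^2\|q_0\|^2\Big],
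$$
and the case $k=1$ applies. Now take $\lambda=t/k$ and use $\beta\ge(k/2-t)^t/t!$ and $t!\le et(t/e)^t$. The sum in \eqref{EqInj} is at most $et\,(2-4\lambda)^{-t}e^{t\lambda/(1-\lambda)}$, which proves the claim for large $t$.

Let $\Omega$ be the coordinate projection onto $\{J:||J|-k/2|\le u\}$, and let $W=\Omega+e^{t/5}(I-\Omega)$. Let $\widetilde Z$ have the $(R+1)\times(R+1)$ slices $WT_aW\oplus0$, and put $Z=\widetilde Z/\|\widetilde Z\|$. Let $U$ have a single entry $1$, in the last row and column of slice $*$. Then $Z\in\Theta_{\rm CP}(R)$ and $\ip ZU=0$.

A column $J$ with $||J|-k/2|\le u-t$ contributes at most $1+M$ to $\|\widetilde Z\|^2$. By Hoeffding's inequality there are at most $2Re^{-1.99t}$ other columns, and each contributes at most $e^{4t/5}(1+3^t)\le2e^{1.9t}$. Thus
\begin{equation}\label{EqNorm}
R\le\|\widetilde Z\|^2\le6RM .
\end{equation}

The key point is that deleting a few directions from the range of $\Omega$ barely lowers the rank of the Koszul flattening.

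\begin{lemma}\label{LemDelete}
Let $P\preceq\Omega$ be an orthogonal projection of rank at most $4e^{t/5}$. Put $\widehat P=I_\Lambda\otimes P$, $\partial=\calK(T)$ and $\epsilon_0=1/(64kM^2)$. For large $t$, at least $\ell R-\ell/25$ singular values of $(I-\widehat P)\partial(I-\widehat P)$ are at least $\epsilon_0$.
\end{lemma}

\begin{proof}
Since the slices commute, $\partial^2=0$. With $H=\gamma_0^\top\otimes I$ we have $\partial H+H\partial=I$. Hence $\ker\partial={\rm im}\,\partial$, and this space has dimension $\ell R$. Let $\Pi$ be the projection onto it. For $\xi\perp\ker\partial$ we get $\|\xi\|^2=\ip\xi{H\partial\xi}\le\|\xi\|\|\partial\xi\|$. So the nonzero singular values of $\partial$ are at least $1$.

Write $\gamma_a^\top\gamma_b=\frac12\delta_{ab}I+\Gamma_{ab}$. The matrices $\Gamma_{ab}$ are pairwise orthogonal in the Frobenius inner product, and $\|\Gamma_{ab}\|^2=\ell/2$. Dropping the positive semidefinite term with $a=b=0$ and using \eqref{EqFlat}, we obtain
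$$
\widehat P\partial^\top\partial\widehat P\succeq\frac{\widehat P}{2M}+\Xi,\qquad\Xi=\sum_{(a,b)\ne(0,0)}\Gamma_{ab}\otimes PT_a^\top T_bP .
$$
For unit vectors $p,q$ in the range of $P$, \eqref{EqFlat} and \eqref{EqInj} give
$$
\sum_{(a,b)\ne(0,0)}\ip{T_ap}{T_bq}^2\le e^{-0.6t}\Big(1+\sum_b\|T_bq\|^2\Big)\le3Me^{-0.6t}.
$$
Therefore $\|\Xi\|^2\le24\ell Me^{-0.2t}$, and at most $\ell/100$ eigenvalues of $\Xi$ exceed $1/(4M)$ in modulus. It follows that $\|\partial\xi\|^2\ge\|\xi\|^2/(4M)$ on a subspace of codimension at most $\ell/100$ in ${\rm im}\,\widehat P$.

Let $\Omega'$ project onto $\{J:||J|-k/2|\le u+t\}$, and let $\partial'=\sum_a\gamma_a\otimes\Omega'T_a$. For $\xi\in{\rm im}\,\widehat P$ we have $\partial\xi=\partial'(I-\Pi)\xi$. By \eqref{EqFlat} and Lemma~\ref{LemCount}, $\partial'$ has norm at most $\sqrt{16kM}$ on a subspace of codimension at most $\ell/100$. Combining the two bounds gives
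$$
\|(I-\Pi)\xi\|^2\ge\epsilon_0\|\xi\|^2
$$
on a subspace of codimension at most $\ell/50$ in ${\rm im}\,\widehat P$.

Thus at most $\ell/50$ singular values of $\Pi\widehat P$, or of its transpose $\widehat P\Pi$, exceed $\sqrt{1-\epsilon_0}$. In other words, $I-\widehat P$ is bounded below by $\sqrt{\epsilon_0}$ on a subspace of codimension at most $\ell/50$ in ${\rm im}\,\Pi$. The same argument for $\partial^\top$, using $\gamma_a\gamma_b^\top=\frac12\delta_{ab}I-\Gamma_{ba}$, gives this conclusion in ${\rm im}(I-\Pi)$. The lemma follows from the factorization
$$
(I-\widehat P)\partial(I-\widehat P)=\big[(I-\widehat P)\Pi\big]\,\partial\,\big[(I-\Pi)(I-\widehat P)\big].
$$
\end{proof}

\emph{Proof of \eqref{EqRigid}.} Let $c=10^{-8}$ and $K=e^{t/30}$. Suppose that \eqref{EqRigid} fails. By density and \eqref{EqNorm}, there is a tensor $\widetilde A$ of CP rank at most $R$ with
$$
\|\widetilde A-\widetilde Z\|^2\le6MR^{2c}\le K,\qquad\ip{\widetilde A}U\ge1 .
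$$
Multiply each slice of $\widetilde A$ on both sides by $W^{-1}\oplus K^{-1}$, and multiply slice $*$ by $K^2$. The result has CP rank at most $R$. Write its slices as
$$
\begin{pmatrix}T_a+E_a&p_a\\q_a^\top&x_a\end{pmatrix}.
$$
Then $x_*\ge1$ and $\sum_a\|E_a\|^2\le K^5$. Since $K^6\le e^{2t/5}$, each of the following is at most $1/K$:
\begin{equation}\label{EqThree}
\sum_a\|E_a-\Omega E_a\Omega\|^2,\qquad\sum_{a\ne*}\big(\|p_a\|^2+\|q_a\|^2\big),\qquad\|(I-\Omega)p_*\|^2+\|(I-\Omega)q_*\|^2 .
\end{equation}

Put $\bar E_a=\Omega E_a\Omega$. Let $P$ project onto the span of $\Omega p_*$, $\Omega q_*$ and those eigenvectors of $\sum_a(\bar E_a\bar E_a^\top+\bar E_a^\top\bar E_a)$ whose eigenvalues exceed $1/K$. Then $P\preceq\Omega$, and its rank is at most $2K^6+2\le4e^{t/5}$.

Multiply each slice on both sides by $(I-P)\oplus1$. The slices become
$$
\big[(I-P)T_a(I-P)\oplus x_a\big]+F_a .
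$$
Here $F_a$ is the sum of $(I-P)\bar E_a(I-P)\oplus0$ and a remainder. By \eqref{EqThree}, the remainders have total squared norm at most $3/K$. So Lemma~\ref{LemCount} applies to $(F_a)$ with $v=8/K$, and at most $\ell/100$ singular values of $\calK(F)$ exceed $8\sqrt{k/K}$. For large $t$ this threshold is below $\epsilon_0$.

By Lemma~\ref{LemDelete} and $\|x\|\ge1$, the Koszul flattening of the bracketed slices has at least $\ell R-\ell/25+\ell$ singular values that are at least $\epsilon_0$. The flattening of the whole tensor therefore has rank at least $\ell R+\ell-\ell/25-\ell/100>\ell R$. This contradicts the bound on its CP rank.

\emph{Proof of (a).} Suppose that $A\in\Theta_{\rm CP}(R-1)$ and $\|A-Z\|<\frac12R^{-1/2+c}$. Set slice $*$ of $A$ to zero, which does not increase the distance to $Z$, and add $2R^{-1/2}U$. For large $R$ the result violates \eqref{EqRigid}. On the other hand, \eqref{EqCPP} with $(t_1,t_2,t_0)=(0,R-1,R)$ would bound the distance by $\delta R^{-1/2}$. By continuity, the same failure occurs at tensors of CP rank at most $R$ near $Z$.

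\emph{Proof of (b).} Let $\lambda=R^{(1-c)/2}$, let $\Phi$ be the projection onto $(Z-U)^\perp$, and put
$$
f(A)=\frac\lambda2\|\Phi(A-U)\|^2+\frac12\big(\ip AU-1\big)^2 .
$$
For any $H$ we have $\ip HU^2\ge\frac14\|(I-\Phi)H\|^2-\|\Phi H\|^2$. So the Hessian has its spectrum in $[1/4,\lambda+1]$, and $L\ge\lambda$. Hence $\kappa\le5\lambda$, and $R\ge\kappa^{2+c}$ for large $R$.

Ordinary PGD with $\eta\le1/L$ never increases $f$, and it satisfies $\|A_{j+1}-A_j\|\le2\eta\|\nabla f(A_j)\|$. Suppose inductively that $\|A_j-Z\|<R^{-1/2+c}$. By \eqref{EqRigid} and $f(A_j)\le f(Z)=1/2$, the number $z=\ip{A_j}U$ lies in $[0,1/\lambda]$, and
$$
\lambda\|\Phi(A_j-Z)\|^2\le1-(1-z)^2\le2/\lambda .
$$
Write $A_j-Z=\tau(U-Z)+\Phi(A_j-Z)$. Taking the inner product with $U$ gives $|\tau|\le(1+\sqrt2)/\lambda$. Thus $\|A_j-Z\|\le5/\lambda$. Also $\|\nabla f(A_j)\|\le1+\sqrt2$. It follows that $\|A_{j+1}-Z\|\le10/\lambda<R^{-1/2+c}$ for large $R$, which completes the induction. Hence $\|A_j-U\|\ge1-R^{-1/2}$ for all $j$. \qed

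\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2017)]{AHHL} Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li. Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls. \emph{NeurIPS}, 2017.
\bibitem[Axiotis and Sviridenko(2022)]{AS} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. \emph{ICML}, 2022.
\bibitem[Barber and Ha(2018)]{BH} R. F. Barber and W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. \emph{Inf. Inference}, 7, 2018.
\bibitem[Blumensath(2011)]{Blu} T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem[Buchholz(2005)]{Buc} A. Buchholz. Optimal constants in Khintchine type inequalities for fermions, Rademachers and $q$-Gaussian operators. \emph{Bull. Pol. Acad. Sci. Math.}, 53, 2005.
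\bibitem[Chen et~al.(2016)]{CRY} H. Chen, G. Raskutti and M. Yuan. Non-convex projected gradient descent for generalized low-rank tensor regression. arXiv:1611.10349, 2016.
\bibitem[Dai et~al.(2012)]{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Garber and Kaplan(2019)]{GK} D. Garber and A. Kaplan. Fast stochastic algorithms for low-rank and nonsmooth matrix problems. \emph{AISTATS}, 2019.
\bibitem[Goldberg and Jerrum(1995)]{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.
\bibitem[Gupta et~al.(2018)]{Gup} H. Gupta, K. H. Jin, H. Q. Nguyen, M. T. McCann and M. Unser. CNN-based projected gradient descent for consistent CT image reconstruction. \emph{IEEE Trans. Med. Imaging}, 37, 2018.
\bibitem[Han et~al.(2022)]{HWZ} R. Han, R. Willett and A. R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann. Statist.}, 50, 2022.
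\bibitem[Haussler(1995)]{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
\bibitem[Hillar and Lim(2013)]{HL} C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60, 2013.
\bibitem[Jain et~al.(2014)]{JTK} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem[Kelner et~al.(2024)]{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem[Landsberg and Ottaviani(2015)]{LO} J. M. Landsberg and G. Ottaviani. New lower bounds for the border rank of matrix multiplication. \emph{Theory Comput.}, 11, 2015.
\bibitem[Liu and Barber(2020)]{LB} H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference}, 9, 2020.
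\bibitem[Luo and Zhang(2022)]{LZ} Y. Luo and A. R. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. arXiv:2206.08756, 2022.
\bibitem[Oymak et~al.(2018)]{ORS} S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Shah and Hegde(2018)]{SH} V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. \emph{ICASSP}, 2018.
\bibitem[Vershynin(2018)]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zhang and Kileel(2023)]{ZK} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
\bibitem[Zhang et~al.(2014)]{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
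\bibitem[Zhou et~al.(2013)]{ZLZ} H. Zhou, L. Li and H. Zhu. Tensor regression with applications in neuroimaging data analysis. \emph{J. Amer. Statist. Assoc.}, 108, 2013.
\end{thebibliography}
\end{document}
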